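# Sharp support stability for the sparse-group Beurling-Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse-group Beurling-Lasso is a convex method for estimating the parameters and vector-valued weights of a nonlinear mixture. Poon and Golbabaee gave a support stability theorem for it, under a rank condition and a certificate condition, for regularization parameters up to order $c_{\min}^2/c_{\max}$. Here $c_{\min}$ and $c_{\max}$ are the extreme amplitudes. We extend the range to the optimal order $c_{\min}$, and locate each spike with an error inversely proportional to its own amplitude. We also remove the rank condition on the derivatives. The original error bound then still holds on the original range, the number of spikes is correct up to order $c_{\min}^{3/2}/c_{\max}^{1/2}$, and both orders are sharp. The certificate condition is replaced by one based on a quadratic program, which is necessary and sufficient under an independence assumption.

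## 1 Introduction

Separating a mixture of nonlinear responses means estimating parameters $\theta_s^*\in\mathcal T\subset\mathbb R^d$ and weights $C_s^*\in\mathbb R_+^v$ from

$$X=\sum_{s=1}^k\varphi(\theta_s^*)(C_s^*)^\top+W\in\mathbb R^{L\times v},$$

where $W$ is noise and $k$ is unknown. Poon and Golbabaee [1] proposed a convex program for this task, which combines the Beurling-Lasso [2, 3] with the sparse-group penalty [4].

Their Theorem 1 has two hypotheses. One is nondegeneracy of a vanishing derivatives precertificate. The other, with $\mathbb J_\varphi$ denoting the Jacobian, is that

$$\begin{bmatrix}\varphi(\theta_1^*)&\cdots&\varphi(\theta_k^*)&\mathbb J_\varphi(\theta_1^*)&\cdots&\mathbb J_\varphi(\theta_k^*)\end{bmatrix}\ \text{has independent columns.}\tag{1}$$

Let $c_{\min}$ and $c_{\max}$ be the smallest and largest of the $\|C_s^*\|_2$, and let $\alpha$ be the regularization parameter. The theorem states that for $\|W\|_F\le\rho_1\alpha$ and $\alpha\le\rho_2c_{\min}^2/c_{\max}$, the solution is unique and has $k$ spikes, whose weights $C$ and positions $\Theta$ satisfy

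$$\|C-C^*\|_F+c_{\min}\|\Theta-\Theta^*\|_F\le\rho_3\alpha.\tag{2}$$

In this work we determine how the admissible range of $\alpha$ depends on the amplitudes. The table gives the orders of the upper limits. Those in the last two rows cannot be improved.

| | Rank hypothesis | Exactly $k$ spikes | Bound (2) |
|---|---|---|---|
| [1, Theorem 1] | (1) | $c_{\min}^2/c_{\max}$ | $c_{\min}^2/c_{\max}$ |
| Theorem 1(b) | the $\varphi(\theta_s^*)(C_s^*)^\top$ are independent | $c_{\min}^{3/2}/c_{\max}^{1/2}$ | $c_{\min}^2/c_{\max}$ |
| Theorem 1(c) | a weakening of (1) | $c_{\min}$ | $c_{\min}$ |

We also identify the certificate that governs stability (Theorem 2). The condition of [1] rejects some stable measures, and in a boundary case it accepts unstable ones.

### 1.1 Examples

**Compartments of unequal strength.** In multicompartment imaging [5], $C_s^*$ is the map of one tissue over $v$ voxels. The guarantee of [1] deteriorates as the dominant tissue gets stronger. Under (1), we show that only the weakest tissue limits the admissible noise.

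**Pure voxels.** When tissues have correlated responses, the recovered map of one may leak slightly into voxels occupied by another. The precertificate of [1] does not allow for this, although the number of tissues may still be recovered correctly. Ours does.

**Few time samples.** The experiments of [5] use $d=2$ and compress the responses to $L=10$. Condition (1) then allows at most three compartments. Independence of the matrices $\varphi(\theta_s^*)(C_s^*)^\top$ is possible up to $k=Lv$.

## 2 The sparse-group Beurling-Lasso

Throughout, $\mathcal T$ is compact and $\varphi:\mathcal T\to\mathbb R^L$ is continuous. The $\theta_s^*$ are distinct interior points of $\mathcal T$, near which $\varphi$ is $\mathcal C^2$. Write

$$\mathbf m^*=\sum_sC_s^*\delta_{\theta_s^*},\qquad C_s^*=c_s^*S_s,\qquad c_s^*>0,\qquad\|S_s\|_2=1,\qquad I_s=\operatorname{Supp}(S_s).$$

Fix $\beta\in(0,1]$ and set $\lambda_1=1-\beta$ and $\lambda_2=\beta\sqrt v$. With $\Phi\mathbf m=\int\varphi\,\mathrm d\mathbf m^\top$, the problem is

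$$\min_{\mathbf m\in\mathcal M_+(\mathcal T;\mathbb R^v)}\ \frac12\|\Phi\mathbf m-X\|_F^2+\alpha\|\mathbf m\|_\beta,\qquad\|\mathbf m\|_\beta=\lambda_1|\mathbf m|_1(\mathcal T)+\lambda_2|\mathbf m|_2(\mathcal T),\tag{$\mathcal P_\alpha(X)$}$$

where $|\mathbf m|_p$ is the variation of $\mathbf m$ for the $\ell_p$ norm. To a matrix $Q\in\mathbb R^{L\times v}$ we associate

$$f_Q(\theta)=\frac{Q^\top\varphi(\theta)-\lambda_1\mathbf 1}{\lambda_2}\in\mathbb R^v,\qquad\eta_Q(\theta)=\|f_Q(\theta)_+\|_2^2 .$$

### 2.1 Main result

We begin with the precertificate. Consider the polyhedron

$$\mathcal A=\left\{Q:\ f_Q(\theta_s^*)_+=S_s\ \text{ and }\ \nabla\langle f_Q,S_s\rangle(\theta_s^*)=0\ \text{ for all }s\in[k]\right\}.$$

The first constraint consists of an equation for each $i\in I_s$ and the inequality $f_{Q,i}(\theta_s^*)\le0$ for each $i\notin I_s$. For $Q\in\mathcal A$, define

$$E_s(Q)=\{i:f_{Q,i}(\theta_s^*)\ge0\}\supseteq I_s,$$

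$$H_s(Q)=\nabla^2\langle f_Q,S_s\rangle(\theta_s^*)+\sum_{i\in E_s(Q)}\nabla f_{Q,i}(\theta_s^*)\nabla f_{Q,i}(\theta_s^*)^\top .$$

**Definition 1.** *Suppose $\mathcal A\ne\emptyset$. The one-sided precertificate $Q_Z$ at $Z\in\mathbb R^{L\times v}$ is the Euclidean projection of $Z$ onto $\mathcal A$. It is nondegenerate if*

*(i) (non-saturation) $\eta_{Q_Z}<1$ on $\mathcal T\setminus\{\theta_1^*,\dots,\theta_k^*\}$;*

*(ii) (curvature) $H_s(Q_Z)\prec0$ for every $s$.*

The matrix $Q_Z$ solves a finite convex quadratic program that does not involve the amplitudes $c_s^*$. The parameter $Z$ stands for $W/\alpha$, and the setting of [1] is $Z=0$.

Define the linear map

$$\Gamma:(\mathbb R^v\times\mathbb R^d)^k\to\mathbb R^{L\times v},\qquad\Gamma\big((A_s,b_s)_s\big)=\sum_s\left(\varphi(\theta_s^*)A_s^\top+\mathbb J_\varphi(\theta_s^*)b_sS_s^\top\right).$$

For index sets $F=(F_s)_s$, let $\Gamma_F$ be its restriction to $\operatorname{Supp}(A_s)\subseteq F_s$. Condition (1) makes $\Gamma$ injective. We measure the error by

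$$\mathcal E=\Big(\sum_s\|C_s-C_s^*\|_2^2+(c_s^*)^2\|\theta_s-\theta_s^*\|_2^2\Big)^{1/2}.$$

The left side of (2) is at most $\sqrt2\,\mathcal E$.

**Theorem 1.** *Assume that $Q_Z$ is nondegenerate and that the $k$ matrices $\varphi(\theta_s^*)S_s^\top$ are linearly independent. Let $E_s=E_s(Q_Z)$. There are $\rho_1,\rho_2,\rho_3>0$, depending only on $\varphi$, $\beta$, $Z$ and $(\theta_s^*,S_s)_s$, with the following property. For all amplitudes $c_s^*>0$ and all $X=\Phi\mathbf m^*+W$ with*

$$\|W-\alpha Z\|_F\le\rho_1\alpha,\qquad0<\alpha\le\rho_2c_{\min},\tag{3}$$

*problem $(\mathcal P_\alpha(X))$ has a unique solution. It can be written as $\sum_{s=1}^kC_s\delta_{\theta_s}$ with distinct $\theta_s$, where each nonzero $C_s$ satisfies $I_s\subseteq\operatorname{Supp}(C_s)\subseteq E_s$. Moreover:*

*(a) $c_{\min}\|\Theta-\Theta^*\|_F\le\rho_3\alpha$.*

*(b) $\mathcal E\le\rho_3\left(\alpha+c_{\max}\alpha^2/c_{\min}^2\right)$. All $C_s$ are nonzero if $\alpha\le\rho_2c_{\min}^{3/2}/c_{\max}^{1/2}$.*

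*(c) If $\Gamma_E$ is injective, in particular if (1) holds, then $\mathcal E\le\rho_3\alpha$ and all $C_s$ are nonzero throughout (3).*

The independence hypothesis cannot be dropped, since otherwise two different amplitude vectors produce the same data. Section 4.3 shows that (b) and (c) are sharp.

For the converse, fix the amplitudes. Call $Z$ *stable* if, for some sequence $\alpha_n\downarrow0$, the problems $\mathcal P_{\alpha_n}(\Phi\mathbf m^*+\alpha_nZ)$ have solutions $\sum_{s=1}^kC_s^n\delta_{\theta_s^n}$ with $(C^n,\Theta^n)\to(C^*,\Theta^*)$. This asks for neither uniqueness nor a rate. We use the following assumption.

**(R)** Condition (1) holds. The column space $\mathcal L$ of the matrix in (1) contains no $\varphi(\theta)$ with $\theta\notin\{\theta_s^*\}_s$, and no $\nabla^2\varphi(\theta_s^*)[h,h]$ with $h\ne0$.

For $d=1$, Hermite interpolation gives (R) for every extended Chebyshev system with $L\ge2k+1$. An example is the relaxometry model $\varphi(\theta)=(e^{-t_\ell\theta})_{\ell\le L}$ with distinct times $t_\ell$.

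**Theorem 2.** *Under (R), $Q_Z$ is nondegenerate if and only if all matrices in a neighbourhood of $Z$ are stable.*

*Moreover, let $\rho_*=\inf\{\|Z\|_F:Q_Z\text{ is degenerate}\}$. For each $\rho_1<\rho_*$ there are $\rho_2,\rho_3>0$, independent of the amplitudes, such that $\|W\|_F\le\rho_1\alpha$ and $\alpha\le\rho_2c_{\min}$ imply a unique solution, with $k$ spikes and $\mathcal E\le\rho_3\alpha$. This fails for every $\rho_1>\rho_*$.*

**Relationship to the vanishing derivatives precertificate.** The precertificate $Q_V$ of [1] is the least-norm solution of the equations defining $\mathcal A$, with the inequalities omitted. It is called nondegenerate there if $\eta_{Q_V}<1$ off the spikes and $\nabla^2\eta_{Q_V}(\theta_s^*)\prec0$.

In that case $\eta_{Q_V}(\theta_s^*)\le1$ by continuity, so the omitted inequalities hold and $Q_V=Q_0$. If they are strict, then $E_s=I_s$ and $\nabla^2\eta_{Q_V}(\theta_s^*)=2H_s(Q_0)$, so Theorem 1 applies.

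Theorem 1 therefore contains the stability statement of [1], except when $f_{Q_V,i}(\theta_s^*)=0$ for some $i\notin I_s$. In that case the statement of [1] can fail. Section 4.2 gives such an example, and another in which Theorem 1(c) applies although both hypotheses of [1] fail.

### 2.2 Links to previous works

The closest work is [1]. The companion paper [5, Theorem 1] assumes only that $\Gamma_I$ is injective, but gives no dependence on the amplitudes. Both build on the scalar theory of Duval and Peyré [6]. That paper also has a partial converse: a smooth path of $k$-spike solutions forces the precertificate to be dual feasible. Nondegeneracy was accordingly known to be almost sharp in the scalar case [7]. Theorem 2 makes it an equivalence under (R), including for vector weights.

Poon, Keriven and Peyré [8, Theorem 1] give a quantitative range for complex weights and random measurements. It also shrinks as the large amplitudes grow. Their constants are explicit in $k$, which ours are not. Huynh, Pieper and Walter [9] obtain amplitude-weighted error bounds when the Fisher information is invertible.

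Carioni and Del Grande [10, 11] recover the number of atoms for general regularizers, including the group Beurling-Lasso. They assume a nondegenerate minimal norm certificate and independence of the atoms alone, but obtain no rate and no amplitude scaling. The recent linear rates for ReLU networks in [12] again assume independence of the derivatives. To our knowledge, (b) and (c) are new even for $v=1$.

Several ingredients are borrowed. Localization by convergence of the dual solution comes from [6]. Bounding a Bregman distance and using quadratic decay of the certificate follows [13, 14]. Enlarged supports such as $E_s$ are familiar in finite dimensions [15]. Proposition 2 adapts Stewart's argument on scaled projections [16]. Unlike [1], we do not use the implicit function theorem.

## 3 Proof of Theorem 1

### 3.1 Notations

Norms of vectors and of elements of $\mathbb R^{L\times v}$ are Euclidean. For $F\subseteq[v]$, the space $\mathbb R^F$ consists of the vectors of $\mathbb R^v$ supported in $F$. We write

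$$z=(U,\theta),\qquad\psi(z)=\varphi(\theta)U^\top,\qquad z_s^*=(S_s,\theta_s^*),\qquad\sigma_s=(S_s,0).$$

The $s$-th block of $\Gamma$ is the differential of $\psi$ at $z_s^*$, and it maps $\sigma_s$ to $\psi(z_s^*)$. The symbol $\lesssim$ hides constants depending only on $\varphi$, $\beta$, $Z$ and the $z_s^*$.

**Outline of this section.** Section 3.2 records the optimality conditions, and Section 3.3 replaces $\eta_Q$ by a smooth function. Section 3.4 shows that solutions have at most $k$ spikes, uniformly in the amplitudes. Section 3.5 proves the error bounds.

### 3.2 Duality

Let $\mathcal K=\{Q:\eta_Q\le1\text{ on }\mathcal T\}$. This set is closed and convex, and $P_{\mathcal K}$ denotes the projection onto it. The next statement is essentially in [1]. We include a short proof.

**Proposition 1.** *Problem $(\mathcal P_\alpha(X))$ has a solution. A measure $\mathbf m$ is a solution if and only if $Q=(X-\Phi\mathbf m)/\alpha$ lies in $\mathcal K$ and $\mathbf m=(f_Q)_+\mu$ for a nonnegative scalar measure $\mu$ carried by $\{\eta_Q=1\}$. In that case $Q=P_{\mathcal K}(X/\alpha)$.*

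*Proof.* Existence follows from weak-\* compactness of the sublevel sets. Put $G_Q(\mathbf m')=\|\mathbf m'\|_\beta-\langle Q,\Phi\mathbf m'\rangle$. By convexity, $\mathbf m$ is optimal exactly when it minimizes $G_Q$ on $\mathcal M_+$. By homogeneity, this means that $G_Q\ge0$ and $G_Q(\mathbf m)=0$.

Write $\mathbf m'=U\mu$, with $\mu=|\mathbf m'|_2$ and $U(\theta)$ a nonnegative unit vector. Then

$$G_Q(\mathbf m')=\lambda_2\int\big(1-\langle f_Q,U\rangle\big)\,\mathrm d\mu .$$

For such $U$ we have $\langle f,U\rangle\le\|f_+\|$, and when $f_+\ne0$ equality holds exactly for $U=f_+/\|f_+\|$. This gives the characterization. Finally, for $Q'\in\mathcal K$,

$$\langle X/\alpha-Q,\,Q'-Q\rangle=\big(G_Q(\mathbf m)-G_{Q'}(\mathbf m)\big)/\alpha\le0 .\qquad\square$$

### 3.3 Variational formulation of the certificate

The function $\eta_Q$ need not be twice differentiable. We use instead

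$$\Lambda_Q(U,\theta)=\langle f_Q(\theta),U\rangle-\tfrac12\|U\|^2,\qquad\max_{U\ge0}\Lambda_Q(U,\theta)=\tfrac12\eta_Q(\theta),\tag{4}$$

where the maximum is attained only at $U=f_Q(\theta)_+$. For any $Q,Q'$,

$$\Lambda_Q(z)-\Lambda_{Q'}(z)=\langle Q-Q',\psi(z)\rangle/\lambda_2.\tag{5}$$

Let $Q\in\mathcal A$, and restrict $\Lambda_Q$ to $U\in\mathbb R^{E_s(Q)}$. At $z_s^*$ it has value $1/2$, zero gradient, and Hessian

$$\begin{pmatrix}-\mathrm{Id}&J\\J^\top&\nabla^2\langle f_Q,S_s\rangle(\theta_s^*)\end{pmatrix},\tag{6}$$

where $J$ has rows $\nabla f_{Q,i}(\theta_s^*)^\top$ for $i\in E_s(Q)$. The Schur complement of $-\mathrm{Id}$ is $H_s(Q)$. So (6) is negative definite, or negative semidefinite, exactly when $H_s(Q)$ is.

### 3.4 Support stability

For the rest of Section 3, $\bar Q=Q_Z$ is nondegenerate and $E_s=E_s(\bar Q)$.

**Lemma 1.** *There are $\tau,\kappa,M>0$ and closed balls $N_s\subset\mathbb R^{E_s}\times\mathbb R^d$, centred at $z_s^*$ and of radius at most $1$, on which $\psi$ is $\mathcal C^2$, such that the following holds whenever $\|Q-\bar Q\|\le\tau$.*

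*(i) On $N_s$ we have $-M\,\mathrm{Id}\preceq\nabla^2\Lambda_Q\preceq-\kappa\,\mathrm{Id}$.*

*(ii) There are distinct interior local maximizers $\theta_1,\dots,\theta_k$ of $\eta_Q$ such that $U_s=f_Q(\theta_s)_+$ satisfies $(U_s,\theta_s)\in N_s$ and $I_s\subseteq\operatorname{Supp}(U_s)\subseteq E_s$. If $Q\in\mathcal K$, then $\{\eta_Q=1\}\subseteq\{\theta_1,\dots,\theta_k\}$.*

*Proof.* Claim (i) follows from (6) and the continuity of $(Q,z)\mapsto\nabla^2\Lambda_Q(z)$.

Take small disjoint closed balls $B_s\subset\mathcal T$ around the $\theta_s^*$, and decrease $\tau$. We may then assume, for $\theta\in B_s$, that $f_Q(\theta)$ is positive on $I_s$ and negative outside $E_s$, and that $(f_Q(\theta)_+,\theta)\in N_s$.

On the compact set $\mathcal T\setminus\bigcup_s\operatorname{int}B_s$, the function $\eta_{\bar Q}$ is bounded away from $1$, whereas $\eta_{\bar Q}(\theta_s^*)=1$. After decreasing $\tau$ again, $\eta_Q<\min\{1,\min_s\eta_Q(\theta_s^*)\}$ on that set. Hence every maximizer of $\eta_Q$ on $B_s$ is interior.

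By (4), each such maximizer gives a maximizer of $\Lambda_Q$ on the convex set $N_s\cap(\mathbb R_+^v\times B_s)$. By (i) there is only one, and we call its position $\theta_s$. If $Q\in\mathcal K$, a point with $\eta_Q=1$ lies in some $B_s$ and maximizes $\eta_Q$ there, so it equals $\theta_s$. $\square$

The next lemma is where $c_{\max}$ drops out. In the dual problem the amplitudes act as penalty weights, so only a lower bound on them is needed. Define

$$g_s(Q)=1-\langle f_Q(\theta_s^*),S_s\rangle=\tfrac12-\Lambda_Q(z_s^*),$$

which is nonnegative on $\mathcal K$.

**Lemma 2.** *For every $\varepsilon>0$ there is $\rho>0$ such that, for all amplitudes and all $\alpha\le\rho c_{\min}$,*

$$\|P_{\mathcal K}(\Phi\mathbf m^*/\alpha+Z)-\bar Q\|\le\varepsilon .$$

*Proof.* Expanding the square shows that this projection is the minimizer over $Q\in\mathcal K$ of

$$\frac12\|Q-Z\|^2+\frac{\lambda_2}{\alpha}\sum_sc_s^*g_s(Q).$$

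Since $\bar Q\in\mathcal K$ and $g_s(\bar Q)=0$, the minimizer satisfies

$$\|Q-Z\|\le\|\bar Q-Z\|,\qquad0\le g_s(Q)\le\frac{\alpha\|\bar Q-Z\|^2}{2\lambda_2c_{\min}}.$$

Take any sequence of amplitudes and parameters with $\alpha/c_{\min}\to0$. The minimizers are bounded. Any cluster point $Q'$ lies in $\mathcal K$ and has $g_s(Q')=0$ for all $s$.

It follows that $f_{Q'}(\theta_s^*)_+=S_s$, and that $\langle f_{Q'},S_s\rangle\le1$ attains its maximum at the interior point $\theta_s^*$. Thus $Q'\in\mathcal A$. As $\|Q'-Z\|\le\|\bar Q-Z\|$, uniqueness of the projection gives $Q'=\bar Q$. So the minimizers converge to $\bar Q$ along every such sequence, which is the claim. $\square$

### 3.5 A quantitative result on support stability

When $\Gamma$ has a kernel, the following estimate takes the place of its inverse. The constant does not depend on the weights $c_s$.

**Proposition 2.** *Let $T$ be a linear map between finite-dimensional Euclidean spaces, with domain $V_1\times\dots\times V_k$. Let $\sigma_s\in V_s$ have linearly independent images under $T$, and let $\kappa,M>0$. There is $\chi<\infty$ with the following property. Suppose that $\xi,w\in\prod_sV_s$ satisfy*

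$$w\perp\ker T,\qquad\langle w_s,\xi_s\rangle\ge\kappa\|\xi_s\|^2,\qquad\|w_s\|\le M\|\xi_s\|\quad(s\in[k]).\tag{7}$$

*Then for all $a\in\mathbb R^k$ and $c\in\mathbb R_+^k$, with $x=(a_s\sigma_s+c_s\xi_s)_s$,*

$$\Big(\sum_sa_s^2+c_s^2\|\xi_s\|^2\Big)^{1/2}\le\chi\Big(\|Tx\|+\|c\|_\infty\max_s|\langle w_s,\sigma_s\rangle|\Big).\tag{8}$$

*Proof.* Suppose not. Both sides are positively homogeneous in $(a,c)$. So there are admissible $(a^n,c^n,\xi^n,w^n)$ for which the left side equals $1$ and the bracket on the right tends to $0$.

Put $y_s^n=c_s^n\xi_s^n$. Along a subsequence, $(a^n,y^n)$ converges to a unit vector $(a,y)$, and $x=(a_s\sigma_s+y_s)_s$ lies in $\ker T$. If $y=0$, independence gives $a=0$, which is impossible. Hence $y\ne0$.

By (7),

$$c_s^n\langle w_s^n,y_s\rangle\ge\kappa\|y_s^n\|^2-M\|y_s^n\|\,\|y_s-y_s^n\|,$$

and the right side tends to $\kappa\|y_s\|^2$. If $y_s\ne0$, then $\langle w_s^n,y_s\rangle$ is positive for large $n$, and so

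$$\|c^n\|_\infty\langle w_s^n,y_s\rangle\ge\tfrac\kappa2\|y_s\|^2 .$$

This also holds when $y_s=0$. Since $w^n\perp x$,

$$0=\|c^n\|_\infty\langle w^n,x\rangle\ge\tfrac\kappa2\|y\|^2-\|a\|_1\,\|c^n\|_\infty\max_s|\langle w_s^n,\sigma_s\rangle| .$$

The last term tends to $0$, a contradiction. $\square$

*Proof of Theorem 1.* Take the objects of Lemma 1. Choose $K>0$ so that the remainder of the first-order Taylor expansion of $\psi$ at $z_s^*$ is at most $K\|z-z_s^*\|^2$ on $N_s$. Decrease $\tau$ so that $\tau\le\kappa\lambda_2/(4K)$.

Set $\rho_1=\tau/2$, and take $\rho_2$ from Lemma 2 with $\varepsilon=\tau/2$. We will decrease $\rho_2$ finitely many times, which does not affect the other constants. Since $P_{\mathcal K}$ is nonexpansive, (3) implies that $Q=P_{\mathcal K}(X/\alpha)$ satisfies $\|Q-\bar Q\|\le\tau$.

**The form of the solutions.** Let $z_s=(U_s,\theta_s)$ be given by Lemma 1. By Proposition 1, any solution is

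$$\mathbf m=\sum_sc_sU_s\delta_{\theta_s},\qquad c_s\ge0,\qquad c_s=0\ \text{ unless }\ \|U_s\|=1 .$$

Put $C_s=c_sU_s$, so that $c_s=\|C_s\|$. Let $F_s=\operatorname{Supp}(U_s)$ and $V_s=\mathbb R^{F_s}\times\mathbb R^d$. Both $z_s$ and $z_s^*$ lie in $V_s$. Define

$$\xi_s=z_s-z_s^*,\qquad a_s=c_s-c_s^*,\qquad x_s=a_s\sigma_s+c_s\xi_s=\big(C_s-C_s^*,\ c_s(\theta_s-\theta_s^*)\big).$$

Since $|a_s|\le\|C_s-C_s^*\|$ and $\|\theta_s-\theta_s^*\|\le1$, we have $\mathcal E\le2\|x\|$. Taylor expansion gives

$$Y:=\Phi\mathbf m-\Phi\mathbf m^*=\Gamma_Fx+R,\qquad\|R\|\le K\sum_sc_s\|\xi_s\|^2.\tag{9}$$

Also $Y=W-\alpha Q$, so $\|Y\|\lesssim\alpha$.

**Consequences of concavity.** Let $w_s$ be the gradient of $\Lambda_Q|_{V_s}$ at $z_s^*$. The corresponding gradient of $\Lambda_{\bar Q}$ vanishes, so (5) gives

$$w=\Gamma_F^*(Q-\bar Q)/\lambda_2,$$

which is orthogonal to $\ker\Gamma_F$.

The gradient of $\Lambda_Q|_{V_s}$ vanishes at $z_s$, because $z_s$ is a local maximizer over $U\ge0$ and $U_s$ is positive on $F_s$. Integrating Lemma 1(i) along the segment from $z_s^*$ to $z_s$ now shows that (7) holds with $T=\Gamma_F$.

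Write $g_s=g_s(Q)$. Direct computation gives $\langle w_s,\sigma_s\rangle=-g_s$. Strong concavity and $\Lambda_Q(z_s)\le1/2$ give

$$g_s\ge\Lambda_Q(z_s)-\Lambda_Q(z_s^*)\ge\tfrac\kappa2\|\xi_s\|^2,\qquad\tfrac12-\Lambda_{\bar Q}(z_s)\ge\tfrac\kappa2\|\xi_s\|^2.\tag{10}$$

**Control of the remainder.** Let $D=\langle Q-\bar Q,Y\rangle/\lambda_2$. Using (5), (10) and $c_s\Lambda_Q(z_s)=c_s/2$, we get

$$D=\sum_sc_s\big(\tfrac12-\Lambda_{\bar Q}(z_s)\big)+\sum_sc_s^*g_s\ \ge\ \frac\kappa2\sum_sc_s\|\xi_s\|^2+\sum_sc_s^*g_s.\tag{11}$$

The weights $c_s$ in (9) and (11) match, so $\|R\|\le2KD/\kappa$. By Cauchy–Schwarz, $D\le\tau\|Y\|/\lambda_2$. Our choice of $\tau$ therefore yields

$$\|R\|\le\tfrac12\|Y\|,\qquad|\langle Q-\bar Q,R\rangle|/\lambda_2\le\tfrac12D .$$

By (9), $D=\langle w,x\rangle+\langle Q-\bar Q,R\rangle/\lambda_2$. Hence

$$\|\Gamma_Fx\|\le\tfrac32\|Y\|\lesssim\alpha,\qquad D\le2\langle w,x\rangle.\tag{12}$$

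**Proof of (a) and of uniqueness.** Since $w\perp\ker\Gamma_F$, we have $\langle w,x\rangle=\langle w,\Gamma_F^\dagger\Gamma_Fx\rangle$. There are finitely many possible $F$, so the pseudo-inverses $\Gamma_F^\dagger$ are uniformly bounded. From (7) and (10)–(12),

$$\tfrac\kappa2c_{\min}\|\xi\|^2\le D\lesssim\alpha\|w\|\lesssim\alpha\|\xi\| .$$

Consequently

$$\|\xi\|\lesssim\frac\alpha{c_{\min}},\qquad\max_sg_s\le\frac D{c_{\min}}\lesssim\frac{\alpha^2}{c_{\min}^2}.\tag{13}$$

The first bound proves (a). For small $\rho_2$, it also shows that the matrices $\psi(z_s)$ are independent. The $z_s$ and the matrix $\sum_sc_s\psi(z_s)=X-\alpha Q$ are the same for all solutions, so the solution is unique.

**Proof of (b).** Apply Proposition 2 with $T=\Gamma_F$, taking the largest $\chi$ over the possible $F$. Let $\nu$ be the left side of (8). Then $\|c\|_\infty\le c_{\max}+\nu$, and (12) and (13) give

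$$\nu\lesssim\alpha+(c_{\max}+\nu)\frac{\alpha^2}{c_{\min}^2}.$$

For small $\rho_2$, the term containing $\nu$ on the right can be absorbed on the left. Since $\mathcal E\le2\|x\|\le2\sqrt2\,\nu$, the bound in (b) follows.

If $\alpha\le\rho_2c_{\min}^{3/2}/c_{\max}^{1/2}$, then $\mathcal E\le\rho_3(\rho_2+\rho_2^2)c_{\min}$. This is less than $c_{\min}$ for small $\rho_2$, so no $C_s$ vanishes.

**Proof of (c).** If $\Gamma_E$ is injective, then (12) and $F_s\subseteq E_s$ give $\|x\|\lesssim\alpha$. Hence $\mathcal E\le\rho_3\alpha$, which is again less than $c_{\min}$ for small $\rho_2$. $\square$

## 4 Necessity and sharpness

### 4.1 Proof of Theorem 2

Suppose that $Q\in\mathcal A$ and $p=(A_s,b_s)_s$ satisfy

$$Z-Q=\Gamma p,\qquad\operatorname{Supp}(A_s)\subseteq E_s(Q),\qquad A_{s,i}\ge0\ \text{ for }i\notin I_s.\tag{14}$$

Then $Q=Q_Z$. Indeed, for every $Q'\in\mathcal A$,

$$\langle Z-Q,Q'-Q\rangle=\lambda_2\sum_s\sum_{i\in E_s(Q)\setminus I_s}A_{s,i}\,f_{Q',i}(\theta_s^*)\le0 .$$

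**Lemma 3.** *Let $\Gamma$ be injective and $Z$ stable. Then $Q_Z\in\mathcal K$, and (14) holds with $Q=Q_Z$ and a unique $p$. If $A_{s,i}>0$ for all $i\in E_s(Q_Z)\setminus I_s$, then $H_s(Q_Z)\preceq0$.*

*Proof.* Take solutions as in the definition of stability, and let $Q_n\in\mathcal K$ be their dual variables. Put

$$U_s^n=C_s^n/\|C_s^n\|,\qquad z_s^n=(U_s^n,\theta_s^n),\qquad x_s^n=\big(C_s^n-C_s^*,\ \|C_s^n\|(\theta_s^n-\theta_s^*)\big).$$

The amplitudes are fixed, so Taylor expansion gives

$$\alpha_n(Z-Q_n)=\Gamma x^n+O(\|x^n\|^2).\tag{15}$$

By Proposition 1 and (4), for large $n$ the point $z_s^n$ maximizes $\Lambda_{Q_n}$ on $\mathbb R_+^v\times\mathcal T$, and

$$f_{Q_n}(\theta_s^n)_+=U_s^n,\qquad\nabla\langle f_{Q_n},U_s^n\rangle(\theta_s^n)=0.\tag{16}$$

Define $\Gamma_n$ like $\Gamma$, with $z_s^n$ in place of $z_s^*$, so that $\Gamma_n\to\Gamma$. For large $n$, the vector $C_s^n-C_s^*$ is supported in $\operatorname{Supp}(U_s^n)$. Thus (16) gives

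$$\langle Q_n,\Gamma_nx^n\rangle=\sum_s\langle\lambda_1\mathbf 1+\lambda_2U_s^n,\ C_s^n-C_s^*\rangle=O(\|x^n\|).$$

Pairing (15) with $\Gamma_nx^n$, we obtain $\|\Gamma x^n\|^2+o(\|x^n\|^2)=O(\alpha_n\|x^n\|)$. By injectivity, $\|x^n\|=O(\alpha_n)$.

Along a subsequence, $x^n/\alpha_n\to p$ and $Q_n\to Q=Z-\Gamma p\in\mathcal K$. Passing to the limit in (16) gives $Q\in\mathcal A$. For $i\notin I_s$ we have $A_{s,i}=\lim C_{s,i}^n/\alpha_n\ge0$. For $i\notin E_s(Q)$, (16) gives $C_{s,i}^n=0$ for large $n$. So (14) holds and $Q=Q_Z$. Injectivity makes $p$ unique.

Under the last hypothesis, $\operatorname{Supp}(U_s^n)=E_s(Q)$ for large $n$. The Hessian of $\Lambda_{Q_n}$ on $\mathbb R^{E_s(Q)}\times\mathbb R^d$ is then negative semidefinite at $z_s^n$. So is its limit (6), and hence $H_s(Q)\preceq0$. $\square$

*Proof of Theorem 2.* Condition (1) makes $\Gamma$ injective and $\mathcal A$ nonempty. If $Q_Z$ is nondegenerate, Theorem 1(c) shows that a neighbourhood of $Z$ is stable.

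Conversely, suppose that a neighbourhood of $Z$ is stable. Let $E_s=E_s(Q_Z)$, and take $p$ from Lemma 3. For a unit vector $U\in\mathbb R^v$, a small $q\in\mathcal L^\perp$ and a small $t>0$, put

$$Q'=Q_Z+qU^\top,\qquad Z'=Z+qU^\top+t\sum_s\varphi(\theta_s^*)\mathbf 1_{E_s\setminus I_s}^\top .$$

The function $f_{Q'}=f_{Q_Z}+\langle q,\varphi\rangle U/\lambda_2$ has the same values and first derivatives as $f_{Q_Z}$ at the spikes. So $Q'\in\mathcal A$ and $E_s(Q')=E_s$.

The pair $(Z',Q')$ satisfies (14), with $A_{s,i}$ increased by $t$ for each $i\in E_s\setminus I_s$. Therefore $Q'=Q_{Z'}$, and Lemma 3 applied to $Z'$ gives

$$Q'\in\mathcal K,\qquad H_s(Q')\preceq0\quad(s\in[k]).\tag{17}$$

We know that $\eta_{Q_Z}\le1$. Suppose equality holds at some $\theta\notin\{\theta_s^*\}_s$. Choose $U=f_{Q_Z}(\theta)_+$ and, by (R), $q$ with $\langle q,\varphi(\theta)\rangle>0$. Then $\langle f_{Q'}(\theta),U\rangle>1$, contradicting (17). This proves non-saturation.

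Given $s$ and $h\ne0$, choose $U=S_s$ and, by (R), $q$ with $\langle q,\nabla^2\varphi(\theta_s^*)[h,h]\rangle>0$. Then $h^\top H_s(Q_Z)h<h^\top H_s(Q')h\le0$. This proves the curvature condition.

If $\rho_1<\rho_*$, cover $\{\|Z\|\le\rho_1\}$ by finitely many of the balls provided by Theorem 1(c), and take the worst constants. If $\rho_1>\rho_*$, the open ball of radius $\rho_1$ contains a $Z$ with $Q_Z$ degenerate. By the equivalence just proved, it contains an unstable matrix. $\square$

### 4.2 Precertificates

Below, $(e_i)$ and $(u_j)$ are the canonical bases of $\mathbb R^v$ and $\mathbb R^L$.

**A stable measure that fails both hypotheses of [1].** Let $\varphi(\theta)=(1,\cos\theta,\sin\theta)$ on $[-\pi,\pi]$. Take $k=v=2$, $\theta_1^*=-\theta_2^*=\pi/3$, $S_s=e_s$, and any $\beta$ with $\lambda_2>3\lambda_1$. Condition (1) fails because $L=3<4$.

The equations defining $\mathcal A$ say that

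$$f_{Q,i}(\theta)=1-\gamma_i+\gamma_i\cos(\theta-\theta_i^*)$$

for some $\gamma_i$. The $i$-th column of $Q$ has squared norm $(\lambda_1+\lambda_2-\lambda_2\gamma_i)^2+\lambda_2^2\gamma_i^2$. So $Q_V$ has $\gamma_i=(\lambda_1+\lambda_2)/(2\lambda_2)<2/3$, and

$$\eta_{Q_V}(\theta_s^*)=1+(1-3\gamma_i/2)^2>1 .$$

The inequalities defining $\mathcal A$ read $\gamma_i\ge2/3$. Hence $Q_0$ has $\gamma_i=2/3$, which gives

$$\eta_{Q_0}(\theta)\le\|f_{Q_0}(\theta)\|^2=1-\tfrac49\left(\cos\theta-\tfrac12\right)^2,\qquad H_s(Q_0)=-\tfrac13 .$$

The $i$-th column of $\Gamma((A_s,b_s)_s)$ is $A_{1,i}\varphi(\theta_1^*)+A_{2,i}\varphi(\theta_2^*)+b_i\varphi'(\theta_i^*)$. These three vectors are independent, so $\Gamma$ is injective and Theorem 1(c) applies.

It was suggested in [5, Section V-A] that $\sup\eta_{Q_V}>1$ should force instability. For the number of spikes and the error bounds, this example shows that it does not.

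**An unstable measure that satisfies both hypotheses of [1].** Let $\mathcal T$ be the union of three disjoint intervals $\theta_s^*+[-1,1]$. Take $k=v=3$, $L=7$, $\beta=1$, $S_s=e_s$ and $\gamma=\sqrt{2/3}$, and set

$$\varphi(\theta_s^*+t)=(1-t^2/2)u_s+tu_{3+s}+t^2u_7+\mathbf 1_{\{s=1\}}\,\gamma t\,(u_2-u_3).$$

Assumption (R) holds with $\mathcal L=\operatorname{span}(u_1,\dots,u_6)$, and $Q_V=Q_0=\lambda_2[u_1\ u_2\ u_3]$.

On the first interval, $f_{Q_V}=(1-t^2/2,\ \gamma t,\ -\gamma t)$, so $\eta_{Q_V}=1-t^2/3+t^4/4$. On the other two, $\eta_{Q_V}=(1-t^2/2)^2$. Thus $\eta_{Q_V}$ is smooth and nondegenerate in the sense of [1].

However, $H_1(Q_0)=-1+2\gamma^2=1/3>0$. By Theorem 2 there are arbitrarily small unstable $Z$, so the conclusion of [1, Theorem 1] fails. The Hessian of $\eta_{Q_V}$ counts only one of the entries $\pm\gamma t$ at a time, while noise can make both positive.

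### 4.3 The amplitude thresholds

Keep the same three intervals, and take $v=1$, $\beta=1$, $L=6$ and

$$\varphi(\theta_s^*+t)=\cos t\;u_s+\sin t\;u_s',\qquad u_1'=u_4,\quad u_2'=u_5 .$$

For both choices of $u_3'$ below, $Q_0=u_1+u_2+u_3$ and $f_{Q_0}(\theta_s^*+t)=\cos t$. The hypotheses of Theorem 1 therefore hold.

**Sharpness of (c).** Take $u_3'=u_6$. Then (1) holds, and the problem splits over three orthogonal planes. For $W=\varepsilon u_s'$ with $0\le\varepsilon\le c_s^*$, Proposition 1 shows that the $s$-th spike has mass $\big(\sqrt{(c_s^*)^2+\varepsilon^2}-\alpha\big)_+$ and offset $\arctan(\varepsilon/c_s^*)$.

Taking $\varepsilon$ proportional to $\alpha$ shows that the position error $\alpha/c_s^*$ is attained in order. Taking $\varepsilon=0$ shows that a spike is lost once $\alpha\ge c_{\min}$.

**Sharpness of (b).** Take $u_3'=u_2-u_1$ and amplitudes $(c_{\min},c_{\min},c_{\max})$. Fix $\rho\in(0,1]$ and $\alpha\le c_{\min}/2$. For $0\le t\le t_0:=\rho\alpha/(4c_{\min})$, put

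$$t'=\arcsin(1-\cos t),\qquad\Delta(t)=\Big(\frac{c_{\max}}{\cos t'}-\alpha\Big)\sin t' .$$

As long as $\Delta\le c_{\min}-\alpha$, let $\mathbf m$ have spikes at the offsets $t,0,t'$, with the nonnegative masses

$$\frac{c_{\min}+\Delta}{\cos t}-\alpha,\qquad c_{\min}-\Delta-\alpha,\qquad\frac{c_{\max}}{\cos t'}-\alpha .$$

Let $Q=\cos t\;u_1+u_2+\cos t'\,u_3+\sin t\;u_4$. On each interval, $f_Q$ is the cosine of the distance to the spike of $\mathbf m$. Comparing coordinates gives

$$\Phi\mathbf m+\alpha Q=\Phi\mathbf m^*+W,\qquad W=(c_{\min}+\Delta)\tan t\;u_4,\qquad\|W\|\le4c_{\min}t\le\rho\alpha .$$

By Proposition 1, $\mathbf m$ solves $\mathcal P_\alpha(\Phi\mathbf m^*+W)$. It is the only solution, because the three atoms at which $\eta_Q=1$ are independent.

The function $\Delta$ is continuous, $\Delta(0)=0$, and

$$\Delta(t_0)\ge\frac{c_{\max}}2\cdot\frac{t_0^2}4=\frac{\rho^2c_{\max}\alpha^2}{128\,c_{\min}^2}.$$

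By the intermediate value theorem, some noise with $\|W\|\le\rho\alpha$ therefore gives

$$|C_2-C_2^*|\ge\min\Big\{c_{\min},\ \alpha+\frac{\rho^2c_{\max}\alpha^2}{128\,c_{\min}^2}\Big\}.$$

So the second term in (b) is needed, and without a condition on the derivatives, (2) cannot extend beyond order $c_{\min}^2/c_{\max}$. Moreover, if $\alpha\ge\sqrt{128}\,\rho^{-1}c_{\min}^{3/2}/c_{\max}^{1/2}$, then some $t\le t_0$ has $\Delta(t)=c_{\min}-\alpha$, and the second spike vanishes.

## 5 Conclusion

Support stability of the sparse-group Beurling-Lasso is governed by a one-sided precertificate, whose nondegeneracy is sufficient for independent atoms and, under (R), also necessary. When the linearized model is injective, the admissible regularization is proportional to the smallest amplitude, whatever the dynamic range. When it is not, linear rates persist, and the worst-case effect of the dynamic range is the term $c_{\max}\alpha^2/c_{\min}^2$. Our constants come partly from compactness, and we have not determined how they depend on $k$ and $v$.
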